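# How Many Spare Samples per Task Does It Take to Certify the Meta-Generalization Gap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jose and Simeone bound the average absolute meta-generalization gap in terms of a task-relatedness parameter $\epsilon$ that the learner does not observe. We determine how far such a bound can be made empirical. The base-learner trains on $m$ samples, and an auditor sees many tasks with $m+r$ samples each. With $r=0$, nothing below $1/2$ can be certified in the worst case, even when their bound equals zero. With $r=1$, a certificate that is valid in every environment recovers their $\sqrt\epsilon$ dependence for Kullback–Leibler (KL) relatedness, although $\epsilon$ itself cannot be estimated. It also recovers the Jensen–Shannon (JS) dependence, up to a factor $O(\sqrt{\log m})$. For general environments, we find the best certifiable level within a factor of five for all $m$ and $r$. Reaching level $\delta$ takes $r=\Theta(\min\{m,\sqrt{m\log(1/\delta)}\})$ spare samples, however many tasks are available. With polynomially many black-box runs of the base-learner, a small constant level takes $r=\Theta(m/\log m)$.

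## I. Introduction

A meta-learner tunes a training algorithm on past tasks, and the resulting meta-training loss serves as a forecast of the loss on the next task. Jose and Simeone [1] measure the error of this forecast by averaging over the data *inside* an absolute value and over the tasks *outside* it. Their metric therefore charges for variation between tasks, but not for sampling noise within a task. They bound it by mutual information terms and by the average divergence $\epsilon$ between two tasks.

To use the bound, one must know $\epsilon$. It is natural to try to replace $\epsilon$ with something computed from data. The difficulty is that one training run per task confounds the two sources of variation. Two independent runs separate them, at the cost of $2m$ samples per task. We ask: *how many samples per task, beyond the $m$ used for training, are needed to certify that the gap is small?*

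### A. Related Work

The information-theoretic bounds of [3]–[6] average over the meta-test task before taking an absolute value, so they do not control the metric of [1]. Guarantees on unseen tasks for a fixed policy, which is not retrained on each task, are given in [7]. Luo and Barber [8], building on [9], prove limits on black-box evaluation of an algorithm from a single data set. Their obstacle is the shortage of independent training sets, whereas we allow arbitrarily many.

The closest positive results concern variance estimation. Unbiased estimation of the squared expected loss of an algorithm uses two disjoint training sets [10]. Jackknife methods bound variances with fewer extra samples [11], [12], and one extra sample suffices for functions with weak interactions [13]. We make no such assumption, and we know of no earlier determination of the sample requirement for arbitrary learners.

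We borrow several tools.

- Polynomial extrapolation comes from approximate inclusion–exclusion [14], and we use the known approximate degree of the OR function [15], [16].
- Dual polynomials are turned into indistinguishable distributions in [17].
- We use secret sharing [18]. Information is also hidden in whole training sets in [19].
- Degree–weight trade-offs appear in [20], and complex-analytic bounds on related linear programs appear in [21].
- Our interpolation with biased coins, including its constant $\pi/2$, follows an idea used in [22].

### B. Main Contributions

The main result is a lower bound. We construct two environments that generate exactly the same law of $m+r$ samples, although one has an arbitrarily small gap and the other has gap $\exp(-O(1+r^2/m))$. A matching audit works for all learners. We then determine the effect of limiting the number of training runs. Finally, we show that one spare sample is necessary and sufficient to certify the benefit of task similarity.

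## II. Problem Definition

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $m\ge2$.

### A. Base-Learner and Meta-Learner

We use the setting of [1], [2]. An environment consists of a task distribution $P_T$ and data distributions $P_{Z|T}$. A data set $S$ holds $m$ i.i.d. samples from one task. The base-learner is a kernel $P_{W|S,u}$, with average training loss
$$L_t(u|S)=\mathbb E_{P_{W|S,u}}\Big[\frac1m\sum_{j=1}^m l(W,Z_j)\Big].$$
The meta-learner $P_{U|S_{1:N}}$ receives data sets from independent tasks $T_{1:N}$. Its meta-training loss is $\mathcal L_t(u|S_{1:N})=\frac1N\sum_iL_t(u|S_i)$. On task $\tau$, we write $\mathcal L_g(u|\tau)$ for the expected test loss and $f(u,\tau)=\mathbb E[L_t(u|S)\mid T=\tau]$ for the expected training loss.

### B. Meta-Generalization Gap

For an independent meta-test task $T$, the metric of [1] and its environment-level part are
$$|\overline{\Delta\mathcal L}|^{\rm avg}=\mathbb E\big|\mathbb E[\mathcal L_g(U|T)-\mathcal L_t(U|S_{1:N})\mid T,T_{1:N}]\big|,$$
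$$\Gamma=\mathbb E\big|\mathbb E[f(U,T)-\mathcal L_t(U|S_{1:N})\mid T,T_{1:N}]\big|.$$
For losses in $[0,1]$, the proof in [1] shows that they differ by at most
$$B=\frac1m\sum_j\mathbb E_{T'}\sqrt{I(W;Z_j|T=T',T_{1:N})/2}.$$
Task relatedness enters only through $\Gamma$, so we study $\Gamma$. All our lower bounds use $l(w,z)=w\in\{0,1\}$, for which the two quantities are equal.

If the hyperparameter is fixed, then $\Gamma=\mathbb E|f(T)-\frac1N\sum_if(T_i)|$. For an independent task $T'$, convexity gives
$$\mathbb E|f(T)-\mathbb Ef|\le\Gamma\le\mathbb E|f(T)-f(T')|\le2\,\mathbb E|f(T)-\mathbb Ef|.\tag{1}$$

### C. Measures of Task Relatedness

An environment is $\epsilon$-KL or $\epsilon$-JS related if the corresponding divergence between $P_{S|T}$ and $P_{S|T'}$ has mean at most $\epsilon$. With $I_i=I(U;S_i|T_{1:N})$, the respective bounds of [1] for losses in $[0,1]$ are
$$\Gamma\le\frac1N\sum_i\sqrt{(I_i+\epsilon)/2},\qquad \Gamma\le\frac1N\sum_i\sqrt{I_i+2\epsilon}.\tag{2}$$
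We also use the triangular discrimination $\Delta(P,P')=\int(p-p')^2/(p+p')\le2$.

### D. Audits

Fix an error probability $\alpha\in(0,1/4]$.

**Definition II.1.** An *audit with $r$ spare samples* knows the loss and both learners. It observes $m+r$ samples from each of $K$ independent tasks and returns a number $\hat\Gamma$. It is *valid* if $\Pr(\Gamma\le\hat\Gamma)\ge1-\alpha$ in every environment.

A level $\delta$ is *certifiable* with $r$ spare samples if there is an $\eta>0$ with the following property. For all learners, some valid audit satisfies $\Pr(\hat\Gamma\le\delta)\ge1-\alpha$ whenever $\Gamma\le\eta$.

**Definition II.2.** For a fixed hyperparameter, a *black-box audit with $R$ runs* sees the same data but is not given the base-learner. It may run the base-learner on at most $R$ adaptively chosen data sets in $\mathcal Z^m$. It must be valid for every base-learner and every environment.

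## III. Main Results

**Assumption III.1.** The loss takes values in $[0,1]$.

### A. Audits for Arbitrary Task Environments

Define
$$\rho_{m,r}=\min_{\deg Q\le r}\ \max_{d\in\{0,\dots,m\}}|Q(d)-\mathbf 1\{d=0\}|.$$
For $2^{-m}\le\delta\le1/3$, the least $r$ with $\rho_{m,r}\le\delta$ is $\Theta(\sqrt{m\log(1/\delta)})$ [15], [16, Theorem 1]. For $r<m$, the $m$th finite difference of $Q$ vanishes, so $2^{-m}\le\rho_{m,r}\le1/2$. Hence
$$\rho_{m,r}=\exp(-\Theta(1+r^2/m))\quad(0\le r<m),\qquad\rho_{m,m}=0.\tag{3}$$

**Theorem III.1.** Let $N\ge1$ and $\eta>0$.

(a) For $0\le r<m$, there are a finite sample space, a base-learner with a fixed hyperparameter and a one-bit output, and two environments with the following properties. They give the same law to $m+r$ samples from a random task, and their gaps satisfy
$$\Gamma_0\le\eta,\qquad\Gamma_1\ge0.4\sqrt{\rho_{m,r}}.$$
Thus, in the first environment, every valid audit returns at least $0.4\sqrt{\rho_{m,r}}$ with probability at least $1-\alpha$, whatever the value of $K$.

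(b) For $0\le r\le m$ and all learners, there is a valid audit such that, with probability at least $1-\alpha$,
$$\hat\Gamma\le\sqrt{\Gamma+4\rho_{m,r}+\eta}.$$
Its number of tasks depends only on $m,r,N,\eta$ and $\alpha$.

*Proof:* See Appendix A. ∎

**Corollary III.2.** For $0<\delta\le1/5$, the least number of spare samples with which $\delta$ is certifiable is $\Theta(\min\{m,\sqrt{m\log(1/\delta)}\})$.

*Proof:* The condition $0.4\sqrt{\rho_{m,r}}\le\delta$ is necessary, and $\rho_{m,r}\le\delta^2/8$ is sufficient. Apply (3). ∎

Part (a) also limits analytical improvements of (2). Consider any bound on $|\overline{\Delta\mathcal L}|^{\rm avg}$ that depends on the environment only through the law of $m+O(\sqrt m)$ samples from a random task. It may involve $I(U;S_i)$, $I(U;S_{1:N})$, or any empirical similarity score between training sets. Such a bound has the same value in both environments. It therefore stays above a constant on a problem whose gap is arbitrarily small.

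The audit in (b) may need many training runs. The next result shows that black-box audits cannot avoid this.

**Theorem III.3.** Fix the hyperparameter. Let $1\le r\le m/24$, $R\ge4$, and
$$\Lambda=\frac rm\min\{r,\log R\}.$$
There are constants $c,C>0$, depending only on $\alpha$, for which the following hold.

(a) Let $\mathcal Z=[0,1]$ and $l(w,z)=w\in\{0,1\}$. For every valid black-box audit with $R$ runs and any finite $K$, and every $\eta>0$, there is a problem with $\Gamma\le\eta$ on which $\Pr(\hat\Gamma\ge ce^{-C\Lambda})\ge1/2$.

(b) For any sample space and loss, some valid black-box audit with $R$ runs satisfies $\hat\Gamma\le\sqrt{2\Gamma}+Ce^{-c\Lambda}$ with probability at least $1-\alpha$.

*Proof:* See Appendix B. ∎

Thus a sufficiently small constant level needs $e^{\Omega(\sqrt m)}$ runs when $r=O(\sqrt m)$. When $R=m^{\Theta(1)}$, it takes $r=\Theta(m/\log m)$.

### B. Audits for $\epsilon$-KL and $\epsilon$-JS Related Task Environments

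Similar tasks can supply substitute samples for one another. The following audit exploits this, and it remains valid when the tasks are dissimilar. Let $g_u$ be $L_t(u|\cdot)$ averaged over permutations of its arguments. One round has three steps.

1. Train $U$ on data sets $S_{1:N}$ from $N$ tasks. Take samples $Z_{1:m+1}$ and $Z'_{1:m+1}$ from two further tasks $T$ and $T'$.
2. Independently for $a=1,2$, draw $s$ uniformly from $[0,1]$. For each $j<m$, independently set $Y_j=Z_j$ with probability $s$, and $Y_j=Z'_j$ otherwise. Put
$$\xi_a=m\big[g_U(Y_{1:m-1},Z_{m-1+a})-g_U(Y_{1:m-1},Z'_{m-1+a})\big].$$
3. With $\mathcal L_t=\mathcal L_t(U|S_{1:N})$, record
$$\psi=\tfrac12\xi_1\xi_2+\big(L_t(U|Z_{1:m})-\mathcal L_t\big)\big(L_t(U|Z'_{1:m})-\mathcal L_t\big).$$

Let $\bar\psi$ be the average over $\lceil8m^4\eta^{-2}\log(2/\alpha)\rceil$ independent rounds, and return $\hat\Gamma=(\bar\psi+\eta/2)_+^{1/2}$. Each averaged loss may be replaced by an independent run, on randomly permuted data in the case of $g_U$. The number of runs is then polynomial in $m$, $N$ and $1/\eta$.

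Write $\Psi=\mathbb E[\xi_1\xi_2]$, $\bar f(u)=\mathbb Ef(u,T)$ and $M^2=\mathbb E(\bar f(U)-\mathcal L_t)^2$.

**Theorem III.4.** This audit uses one spare sample and is valid for all learners. With probability at least $1-\alpha$,
$$\Gamma\le\hat\Gamma\le\sqrt{\Psi/2+M^2+\eta}.$$
Moreover, with $A_m=13+\sqrt{\log 2m}$,
$$\Psi\le\mathbb E\min\Big\{\frac{\pi^2}4\,m\,\Delta(P_{Z|T},P_{Z|T'}),\ A_m^2\Big\},\qquad M^2\le\frac{I(U;S_{1:N})+1}N.\tag{4}$$

*Proof:* See Appendix C. ∎

**Corollary III.5.** In an $\epsilon$-KL related environment, $\sqrt{\Psi/2}\le\frac\pi2\sqrt{\epsilon/2}$. With probability at least $1-\alpha$,
$$\hat\Gamma^2\le\Big(1+\frac{\pi^2}8\Big)\epsilon+\frac{I(U;S_{1:N}|T_{1:N})+1}N+\eta.$$

*Proof:* The inequality $(p-p')\log(p/p')\ge2(p-p')^2/(p+p')$ gives $m\,\mathbb E\Delta\le\epsilon$. Also,
$$I(U;S_{1:N})\le I(U;S_{1:N}|T_{1:N})+N\,I(T;S),$$
and $I(T;S)\le\epsilon$ by convexity of the KL divergence. ∎

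**Corollary III.6.** In an $\epsilon$-JS related environment, with probability at least $1-\alpha$,
$$\hat\Gamma^2\le8A_m^2\,\epsilon+\frac{I(U;S_{1:N})+1}N+\eta.$$

*Proof:* Let $h=1-\int\sqrt{pp'}$, so that $2h\le\Delta\le4h$. Pinsker's inequality, applied pointwise to $p/(p+p')$ and $1/2$, gives $D_{\rm JS}\ge\Delta/4$. Therefore
$$D_{\rm JS}(P^{\otimes m}\|P'^{\otimes m})\ge\tfrac12\big(1-(1-h)^m\big)\ge\tfrac1{16}\min\{1,m\Delta(P,P')\}.$$
The minimum in (4) is at most $A_m^2\min\{1,m\Delta\}$. ∎

These corollaries recover the dependence of (2) on task similarity without knowledge of $\epsilon$. They do not reproduce (2) term by term, because they use information about the whole meta-training set in place of $I_i$. We do not know whether the logarithm in Corollary III.6 is necessary.

## IV. Examples

### A. Polynomial Tasks: One Spare Sample Is Necessary

Let $q$ be a large power of two, and fix the hyperparameter. A sample is $(X,Y)$, with $X$ uniform on $\mathbb F_q\setminus\{0\}$. If its $m$ inputs are distinct, the base-learner interpolates a polynomial of degree less than $m$ and returns the first bit of its value at zero. Otherwise it returns a fair coin. The loss is $l(w,z)=w$.

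Environment 0 has a single task, in which $Y$ is uniform and independent of $X$. All Lagrange coefficients at zero are nonzero and $m\ge2$, so $W$ is independent of each sample. Thus $\epsilon=I_i=B=0$, and the bounds of [1] equal zero.

In environment 1, the task is a uniformly random polynomial $\tau$ of degree less than $m$, and $Y=\tau(X)$. Let $p$ be the probability of distinct inputs. Then $f(T)$ is uniform on $\{(1\pm p)/2\}$, so $\Gamma=p/2$.

Given distinct inputs, the labels are i.i.d. uniform in both environments. The laws of $K$ data sets are therefore within $K\binom m2/(q-1)$ in total variation. Fix any $K$ and $\eta$, and take $q$ large. In environment 0, every valid audit with $r=0$ then returns at least $1/2-\eta$ with probability at least $1-\alpha-\eta$.

Using polynomials of degree less than $m+r$, the same argument shows that no fixed $K$ and $r$ distinguish $\epsilon=0$ from $\epsilon=\infty$ for KL relatedness over all sample spaces. Corollary III.5 therefore cannot be obtained by estimating $\epsilon$.

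### B. Mean Estimation with Meta-Learned Bias

As in [1], let $T\sim\mathcal N(\bar\mu,\bar\sigma^2)$ and $Z|T\sim\mathcal N(T,\sigma^2)$. Let $W=\gamma\bar Z+(1-\gamma)u$, where $\bar Z$ is the sample mean and $\gamma\in[0,1]$. Let $U$ be the grand mean, and let $l(w,z)=\min\{(w-z)^2,1\}$.

The function $g_u$ is $4/m$-Lipschitz in each sample. Coupling two Gaussians by translation shows that the variable $\Xi$ of Appendix C satisfies $|\Xi|\le4|T-T'|$. Hence $\Psi/2\le16\bar\sigma^2$. Since $g_u$ is $2$-Lipschitz in $u$, comparing $U$ with $\bar\mu$ gives
$$M\le\big(\tfrac12+4\sqrt{\bar\sigma^2+\sigma^2/m}\big)/\sqrt N.$$
The audit thus returns at most $4\bar\sigma+M+\sqrt\eta$, without using the Gaussian model. By comparison, the KL bound in (2) is at least $\sqrt{m\bar\sigma^2/(2\sigma^2)}$, which diverges with $m$.

## Appendix A: Proof of Theorem III.1

A uniformly random $j$-subset of $[m]$ misses a fixed $d$-subset with probability
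$$\kappa_j(d)=\binom{m-j}{d}\Big/\binom md=\prod_{i=0}^{j-1}\Big(1-\frac d{m-i}\Big).$$
The functions $\kappa_0,\dots,\kappa_r$ span the polynomials of degree at most $r$. Let $\mathbf 1_0$ be the indicator of zero on $\{0,\dots,m\}$. For $\theta\ge0$, linear programming duality gives
$$\begin{aligned}\rho(\theta)&:=\min_{\mathbf c}\Big\{\Big\|\mathbf 1_0-\sum_{j\le r}c_j\kappa_j\Big\|_\infty+\theta\|\mathbf c\|_1\Big\}\\&=\max\big\{\nu_0:\ \|\nu\|_1\le1,\ |\langle\nu,\kappa_j\rangle|\le\theta\text{ for }0\le j\le r\big\}.\end{aligned}\tag{5}$$
In particular, $\rho(0)=\rho_{m,r}$. For $r<m$, call a maximizer at $\theta=0$ an *$(m,r)$-witness*. It has $\|\nu\|_1=1$ and $\sum_d\nu_d=0$. Its positive and negative parts $\nu^\pm$ therefore each have mass $1/2$.

We use two lemmas, which are proved after the theorem. For a probability vector $w$ on $\{0,\dots,m\}$, define a Gaussian field on the $m$-subsets $A$ of $[q]$ by
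$$G(A)=\sum_{J\subseteq A}\sqrt{w_{|J|}\Big/\tbinom m{|J|}}\;\zeta_J,\qquad\beta_A=\mathbf 1\{G(A)>0\},$$
where the $\zeta_J$ are independent standard normals. Let $\bar\beta$ be the average of all the $\beta_A$.

**Lemma A.1.** If $|A\setminus A'|=j$, then $\mathbb E[G(A)G(A')]=\langle w,\kappa_j\rangle$. Moreover, $\mathbb E\bar\beta=1/2$ and $\mathbb E|\bar\beta-\frac12|\ge\sqrt{w_0}/\pi$. If $w_0=0$, then $\mathbb E|\bar\beta-\frac12|\le m/(2\sqrt q)$.

**Lemma A.2.** Suppose that $\|\mathbf 1_0-\sum_{j\le r}c_j\kappa_j\|_\infty\le\rho\le1/2$. For every $n$, there is an audit on $n(N+1)$ tasks such that, with probability at least $1-\alpha$,
$$\Gamma\le\hat\Gamma\le\sqrt{\Gamma+4\rho+2t},\qquad t=(2\|\mathbf c\|_1)^{N+1}\sqrt{2\log(2/\alpha)/n}.$$
For a fixed hyperparameter and $N=1$, it needs only $4n$ black-box runs.

*Proof of Theorem III.1:* Part (b) is Lemma A.2 with an optimal polynomial and large $n$.

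For (a), take an $(m,r)$-witness $\nu$, and put $w^1=2\nu^+$ and $w^0=2\nu^-$. Then
$$w^1_0=2\rho_{m,r},\qquad w^0_0=0,\qquad\langle w^0,\kappa_j\rangle=\langle w^1,\kappa_j\rangle\quad(j\le r).$$

*Construction.* In environment $b$, draw a task as follows. Generate the field with weights $w^b$. Independently for each $A$, choose bits $(\sigma_{A,x})_{x\in A}$ uniformly, subject to their sum modulo two being $\beta_A$. The task is the array of all these shares. A sample from it is
$$Z=\big(x,(\sigma_{A,x})_{A\ni x}\big),\qquad x\text{ uniform on }[q].$$

If the indices of its $m$ samples are distinct and form the set $A$, the base-learner returns the sum modulo two of their shares for $A$. This sum is $\beta_A$. Otherwise it returns a fair coin. The learner is the same in both environments, and $l(w,z)=w$.

*Equality of the laws.* Condition on the indices of $m+r$ samples, and let $V$ be the set that they form. For $A\not\subseteq V$, the visible shares form a proper subset of the shares of $A$. They are therefore uniform, independently across $A$ and independently of the field.

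The remaining shares are generated from $(G(A))_{A\subseteq V}$ by a kernel that does not depend on $b$. Any two $m$-subsets of $V$ satisfy $|A\setminus A'|\le r$. By Lemma A.1, this centered Gaussian vector has the same covariance, and hence the same law, in both environments.

*The gaps.* Let $p_q$ be the probability that $m$ indices are distinct. Then $f(T)=\frac12+p_q(\bar\beta-\frac12)$. By (1) and Lemma A.1,
$$\Gamma_0\le m/\sqrt q,\qquad\Gamma_1\ge p_q\sqrt{2\rho_{m,r}}/\pi.$$
Since $p_q\to1$ and $\sqrt2/\pi>0.4$, a large $q$ gives the stated bounds. An audit's output has the same law in both environments, so validity in environment 1 gives the last assertion. ∎

*Proof of Lemma A.1:* The covariance is $\sum_dw_d\binom{m-j}d/\binom md$. Symmetry gives $\mathbb E\bar\beta=1/2$. The correlation of $G(A)$ with $\zeta_\emptyset$ is $\sqrt{w_0}$, so the Gaussian arcsine formula yields
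$$\mathbb E|\bar\beta-\tfrac12|\ge\mathbb E\big[(\bar\beta-\tfrac12)\operatorname{sign}\zeta_\emptyset\big]=\frac{\arcsin\sqrt{w_0}}\pi\ge\frac{\sqrt{w_0}}\pi.$$
If $w_0=0$, disjoint sets have independent bits. Two uniform $m$-subsets intersect with probability at most $m^2/q$, so $\operatorname{Var}\bar\beta\le m^2/(4q)$. ∎

*Proof of Lemma A.2:* Divide the polynomial by its value at zero, obtaining $Q=\sum_j\tilde c_j\kappa_j$. Then $Q(0)=1$, $|Q(d)|\le2\rho\le1$ for $d\in[m]$, and $\|\tilde{\mathbf c}\|_1\le2\|\mathbf c\|_1$.

Let $X=(S_0,S_1,\dots,S_N)$, where $S_0$ comes from the meta-test task, and put
$$H(X)=\mathbb E[L_t(U|S_0)-\mathcal L_t(U|S_{1:N})\mid X]\in[-1,1].$$
Given the tasks, $X$ has independent coordinates. Let $H=\sum_AH_A$ be its Hoeffding decomposition [11], where $A=(A_0,\dots,A_N)$ and $A_i\subseteq[m]$. The constant term $\mu$ satisfies $\Gamma=\mathbb E|\mu|$. Hence $\Gamma^2\le\mathbb E\mu^2\le\Gamma$.

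Draw $j_0,\dots,j_N$ independently with probabilities $|\tilde c_j|/\|\tilde{\mathbf c}\|_1$. Form $X'$ by replacing a uniformly random set of $j_i$ samples in each $S_i$ with spare samples from the same task. Set
$$\chi=\|\tilde{\mathbf c}\|_1^{N+1}\Big(\prod_i\operatorname{sign}\tilde c_{j_i}\Big)H(X)H(X').$$
A component $H_A$ contributes to the mean of $H(X)H(X')$ exactly when none of its coordinates is replaced. Therefore
$$\mathbb E[\chi\mid T,T_{1:N}]=\sum_A\|H_A\|_2^2\prod_iQ(|A_i|).$$
The empty term is $\mu^2$, and the other terms total at most $2\rho$ in absolute value.

By Hoeffding's inequality, the average $\bar\chi$ of $n$ copies is within $t$ of its mean with probability at least $1-\alpha$. Return $(\bar\chi+2\rho+t)_+^{1/2}$.

Each value of $H$ may be replaced by an independent unbiased estimate in $[-1,1]$, obtained by running the learners. For a fixed hyperparameter and $N=1$, each estimate takes two runs. ∎

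## Appendix B: Proof of Theorem III.3

### A. Lower Bound

*Nearly equal covariances.* Put $k=\lceil\log_2(150R^3)\rceil$. We first find $\nu$ with $\|\nu\|_1=1$, $\sum_d\nu_d=0$, and
$$\nu_0\ge e^{-O(1+\Lambda)},\qquad|\langle\nu,\kappa_j\rangle|\le2^{-k}\quad(j\le r).\tag{6}$$
If $k\ge r$, then $r=O(\log R)$, and an $(m,r)$-witness works by (3).

Otherwise, let $L=\lfloor km/(12r)\rfloor$, so that $k<L\le m$. Extend an $(L,k)$-witness by zeros. Since $k^2/L\le24kr/m=O(\Lambda)$, (3) gives the first inequality in (6).

For $j\le r$, the coefficient of $d^i$ in $\kappa_j(d)$ has modulus at most $(2r/m)^i/i!$. On $0\le d\le L$, the terms of degree greater than $k$ therefore total at most
$$\sum_{i>k}\frac{(k/6)^i}{i!}\le\sum_{i>k}(e/6)^i\le2^{-k}.$$
The witness annihilates the other terms, which proves (6).

Define $w^1$ and $w^0$ by adding mass $1/2$ at $d=m$ to $\nu^+$ and $\nu^-$, respectively.

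*Random problems.* Under hypothesis $b$, draw independent fields $G_1,\dots,G_n$ with weights $w^b$. Also draw independent uniform labels $\lambda(\tau,x)\in[0,1]$ for $\tau\in[n]$ and $x\in[q]$. The task is uniform on $[n]$, and its samples are uniform on its $q$ labels.

On $m$ distinct labels of one task $\tau$, with index set $A$, the base-learner returns $\mathbf 1\{G_\tau(A)>0\}$. On every other input it returns a fair coin.

Apply (1), Lemma A.1 and the law of large numbers as $n,q\to\infty$. With probability tending to one, the resulting problem has $\Gamma\le\eta$ under hypothesis 0, and $\Gamma\ge\sqrt{\nu_0}/4$ under hypothesis 1.

*What the audit sees.* With probability tending to one, its $K$ tasks are distinct and contain no repeated samples. Given this event, the observed labels are i.i.d. uniform and independent of the fields. Almost surely, no query hits an unobserved label, because until such a hit the answers are independent of those labels.

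It therefore suffices to consider adaptive queries to $G_\tau(A)$, where $A$ lies among the $m+r$ observed indices of task $\tau$. Reveal the real value of each query, discard repetitions, and pad to exactly $R$ queries using additional independent fields.

*Indistinguishability.* Fix the observed labels and the audit's randomness. An answer sequence $y\in\mathbb R^R$ determines the queries, and thus their covariance matrices $\Sigma_b=\Sigma_b(y)$. By successive conditioning, the density of the answers at $y$ is the $\mathcal N(0,\Sigma_b(y))$ density at $y$.

The mass at $d=m$ contributes independent noise to each $G(A)$. Together with (6), this gives
$$\tfrac12I\preceq\Sigma_b\preceq RI,\qquad\|\Sigma_1-\Sigma_0\|_{\rm op}\le R2^{-k}.$$
Hence $\|\Sigma_1^{-1}-\Sigma_0^{-1}\|_{\rm op}\le4R2^{-k}$. By Weyl's inequality, the log-determinants differ by at most $2R^22^{-k}$. The log-likelihood ratio is thus at most $2^{-k}(2R\|y\|^2+R^2)$.

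Under hypothesis 1, $y^\top\Sigma_1^{-1}y$ is a sum of $R$ squared standard normal innovations, so $\mathbb E\|y\|^2\le R^2$. The KL divergence is therefore at most $3R^32^{-k}\le0.02$. By Pinsker's inequality, the total variation distance is at most $0.1$.

Validity gives $\Pr(\hat\Gamma\ge\sqrt{\nu_0}/4)\ge3/4-o(1)$ under hypothesis 1. This probability is then at least $0.65-o(1)$ under hypothesis 0. So it is at least $1/2$ for some realization with $\Gamma\le\eta$, and (6) completes the proof. ∎

### B. Upper Bound

We use the following case of the Beurling–Nevanlinna theorem [23]. If $v\le0$ is subharmonic on the unit disc and $v\le-1$ on $[0,1)$, then
$$v(z)\le-\frac2\pi\arcsin\frac{1-|z|}{1+|z|}.$$

Let $\nu$ be feasible in (5), and put $h(z)=\sum_d\nu_dz^d$. Then $|h|\le1$ on the disc. For $J\sim{\rm Bin}(m,p)$, we have $\mathbb E\kappa_J(d)=(1-p)^d$. For $p\le r/(2m)$, Chernoff's bound therefore gives
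$$|h(1-p)|\le\theta+\Pr(J>r)\le\theta+e^{-r/6}.$$
Put $a=1-r/(2m)$. Apply the cited theorem at $z=-a$ to a positive multiple of $\log|h((z+a)/(1+az))|$. Since $\frac2\pi\arcsin\frac{1-a}{1+a}\ge\frac r{2\pi m}$, we obtain
$$\rho(\theta)\le\min\{1,\theta+e^{-r/6}\}^{r/(2\pi m)}.$$
With $\theta=R^{-1/8}$, this is at most $2e^{-\Lambda/(16\pi)}$.

If $\rho(\theta)>1/2$, return $1$, which meets the claimed bound for a suitable $C$. Otherwise, the minimizer in (5) has $2\|\mathbf c\|_1\le R^{1/8}$. Apply Lemma A.2 with $N=1$ and $n=\lfloor R/4\rfloor$, so that $t=O(R^{-1/4})=O(e^{-\Lambda/4})$. By (1), the gap for $N=1$ lies between $\Gamma$ and $2\Gamma$. This proves both validity and the stated bound. ∎

## Appendix C: Proof of Theorem III.4

Let $g:\mathcal Z^m\to[0,1]$ be symmetric. Write $g(\mu_1,\dots,\mu_m)$ for its integral against a product of signed measures. For independent $Z_j\sim P$ and $Z'_j\sim P'$, set
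$$P_s=sP+(1-s)P',\qquad\mu_j^s=s\delta_{Z_j}+(1-s)\delta_{Z'_j},$$
$$\Xi_s=m\,g(\mu^s_1,\dots,\mu^s_{m-1},P-P'),\qquad\Xi=\int_0^1\Xi_s\,ds.$$

**Lemma C.1.** We have $\mathbb E\Xi=g(P,\dots,P)-g(P',\dots,P')$ and
$$\|\Xi\|_2\le\min\Big\{\frac\pi2\sqrt{m\Delta(P,P')},\ A_m\Big\}.$$

*Proof of Theorem III.4:* Take $g=g_U$, $P=P_{Z|T}$ and $P'=P_{Z|T'}$. Condition on $U,T,T'$ and the first $m-1$ pairs of samples. Then $\xi_1$ and $\xi_2$ are independent, each with mean $\Xi$. Thus $\Psi=\mathbb E\Xi^2$.

Lemma C.1 gives the first bound in (4). With Jensen's inequality, it also gives $\Psi\ge\mathbb E(f(U,T)-f(U,T'))^2$. Since $T$ and $T'$ are independent of $(U,S_{1:N})$,
$$\begin{aligned}\Gamma^2&\le\mathbb E(f(U,T)-\mathcal L_t)^2\\&=\tfrac12\mathbb E(f(U,T)-f(U,T'))^2+M^2\le\Psi/2+M^2=\mathbb E\psi.\end{aligned}$$
As $|\psi|\le m^2$, Hoeffding's inequality gives $|\bar\psi-\mathbb E\psi|\le\eta/2$ with probability at least $1-\alpha$. This proves both inequalities for $\hat\Gamma$.

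The bound on $M$ is a standard change of measure. For fixed $u$, the variable $\bar f(u)-\mathcal L_t(u|S_{1:N})$ is centered and $1/(4N)$-sub-Gaussian, so
$$\mathbb E\exp\big(N(\bar f(u)-\mathcal L_t(u|S_{1:N}))^2\big)\le\sqrt2.$$
The Donsker–Varadhan inequality yields $NM^2\le I(U;S_{1:N})+\log\sqrt2$. ∎

*Proof of Lemma C.1:* The mean follows from $\mathbb E\Xi_s=\frac d{ds}g(P_s,\dots,P_s)$.

*First bound.* Put $a(z)=g(\mu_1^s,\dots,\mu^s_{m-1},\delta_z)$, and let $\bar a=(Pa+P'a)/2$, where $Pa=\int a\,dP$. By Cauchy–Schwarz,
$$(Pa-P'a)^2\le\Delta\int(a-\bar a)^2\,d(P+P')\le\Delta\;\mathbb E_{Z_m,Z'_m}\big(a(Z_m)-a(Z'_m)\big)^2.$$

Given all the samples, draw $Y_j\sim\mu_j^s$ using $m$ independent coins. The variance of $g(Y)$ is at most $1/4$. Its first-order Hoeffding component for coin $m$ has second moment $s(1-s)(a(Z_m)-a(Z'_m))^2$. The $m$ first-order components are orthogonal, and by symmetry their second moments have equal expectations. Each expectation is therefore at most $1/(4m)$, and
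$$\|\Xi_s\|_2\le\frac{\sqrt{m\Delta}}{2\sqrt{s(1-s)}}.\tag{7}$$
Integrating proves the first bound.

*An orthogonal expansion.* Let $I=(J,J')$ range over pairs of disjoint subsets of $[m]$. Put $|I|=|J|+|J'|$ and $b_I(s)=s^{|J|}(1-s)^{|J'|}$. Let $g_I(s)$ be $g$ evaluated at $\delta_{Z_j}-P$ for $j\in J$, at $\delta_{Z'_j}-P'$ for $j\in J'$, and at $P_s$ elsewhere.

Terms with different $I$ are orthogonal, even at different values of $s$. Moreover,
$$F_s:=g(\mu^s_1,\dots,\mu^s_m)=\sum_Ib_Ig_I\in[0,1],\qquad\sum_Ib_I\|g_I\|_2^2\le\|g\|^2_{L^2(P_s^{\otimes m})}.\tag{8}$$
For one coordinate, the inequality in (8) reads
$$(P_s\phi)^2+s\operatorname{Var}_P\phi+(1-s)\operatorname{Var}_{P'}\phi\le P_s(\phi^2),$$
which follows from the law of total variance. The general case holds for any bounded function, because a tensor power of a Hilbert-space contraction is a contraction. Applying it to $g-1/2$ bounds the sum over nonempty $I$ by $1/4$.

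Let $\varphi=g(\cdot,\dots,\cdot,P-P')$, a function of $m-1$ variables with $|\varphi|\le1$. With dots denoting derivatives in $s$, symmetry gives
$$\Xi_s=m\sum_{I\not\ni m}b_I\varphi_I=\sum_{I\not\ni m}\frac m{m-|I|}\,b_I\dot g_I.$$

*Second bound.* Put $t=1/(2m)$ and split $\Xi$ into three parts.

First, by (7) and $\Delta\le2$, the intervals $[0,t]$ and $[1-t,1]$ contribute at most $2\sqrt{2m}\arcsin\sqrt t\le\pi$ to the norm.

Second, apply (8) to $\varphi$. The terms of $\Xi_s$ with $|I|>m/2$ have total norm at most $m\max\{s,1-s\}^{m/4}$, whose integral is at most $8$.

Third, put $v_I=\int_t^{1-t}b_I\dot g_I\,ds$. Its norm depends only on $(|J|,|J'|)$. Among the pairs with given sizes, a fraction $(m-|I|)/m$ avoid coordinate $m$. The remaining part therefore has squared norm
$$\sum_{|I|\le m/2}\frac m{m-|I|}\|v_I\|_2^2\le2\Big\|\sum_Iv_I\Big\|_2^2.$$
Integration by parts gives
$$\sum_Iv_I=F_{1-t}-F_t-\sum_{|I|\ge1}\int_t^{1-t}\dot b_Ig_I\,ds.$$
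For $d=|I|\ge1$, a beta integral gives
$$\int_0^1s(1-s)\frac{\dot b_I^2}{b_I}\,ds=\frac d{d+1}\binom d{|J|}^{-1}\le1.$$
By orthogonality, Cauchy–Schwarz and (8),
$$\Big\|\sum_{|I|\ge1}\int_t^{1-t}\dot b_Ig_I\,ds\Big\|_2^2\le\int_t^{1-t}\frac{\sum_{|I|\ge1}b_I\|g_I\|_2^2}{s(1-s)}\,ds\le\frac12\log2m.$$
Since $|F_{1-t}-F_t|\le1$, the third part has norm at most $\sqrt2+\sqrt{\log2m}$. Adding the three parts,
$$\|\Xi\|_2\le\pi+8+\sqrt2+\sqrt{\log2m}\le A_m.\qquad∎$$
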